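# Optimal Search with Heuristics Admissible Along an Unknown Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-dependent heuristic can support optimal search even if it is admissible along only one optimal plan. When the search is not told which plan this is, however, duplicate elimination becomes unsafe. We ask how many state expansions and heuristic evaluations such a search needs, given black-box access to a graph with positive costs, and we describe an algorithm, TANDEM, that returns optimal plans for all such heuristics.

Consider any correct competitor that evaluates a path only after its prefixes. Apart from ties at the optimal cost, TANDEM does at most twice the competitor's work on every instance in which all paths to a state cost the same. The bound holds on arbitrary graphs if the competitor, like tree search, always does at least as well as any plan along which the heuristic does not overestimate. The factor two is best possible, and neither restriction can be removed. For consistent heuristics, a variant also competes with algorithms that skip evaluations, within a factor logarithmic in the search depth.

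## Introduction

The central role of $A^*$ in cost-optimal planning rests on two guarantees. With an admissible heuristic it finds an optimal plan (Hart, Nilsson, and Raphael 1968), and with a consistent one it does no avoidable work, up to tie-breaking (Dechter and Pearl 1985).

Karpas and Domshlak (2012) showed that the first guarantee survives much weaker assumptions. They call a path-dependent heuristic *$\chi$-path admissible* if it is admissible on the prefixes of the plans in a set $\chi$. They adapt $A^*$ to two choices of $\chi$: all optimal plans, and the lexicographically least one. In both cases the search knows which path to a state it should keep. They point out that arbitrary $\chi$ is harder, and give no algorithm for it.

To see the difficulty, suppose one truck must carry packages $o_1$ and $o_2$ from $A$ to $B$. Let the heuristic be $\infty$ on paths that begin by loading $o_1$, loading $o_2$, and driving, and 0 elsewhere. It is admissible along the optimal plans that load $o_2$ first. The two loading orders reach the same state with the same cost and the same estimate. Yet whichever one $A^*$ discards, it loses optimality for this heuristic or for its mirror image.

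Optimality can be restored by keeping every path or by ignoring the heuristic, but either choice can be exponentially wasteful. We therefore ask about the second guarantee: *is there one algorithm that uses an arbitrary heuristic of this kind about as efficiently as any other algorithm, on every instance?* The question covers every path-pruning rule that preserves some optimal plan, since such a rule is a heuristic with values 0 and $\infty$.

Our algorithm repeatedly takes a most promising path to the frontier and works on both of its ends. It evaluates the first unevaluated prefix, and it expands the last state *even if that evaluation prunes the path*. We show that expanding pruned states is necessary for efficiency. The table lists the competitive ratios we obtain, disregarding ties at the optimal cost. Its terms are defined in the next section, and $D$ is the search depth.

| Competitors and instances | Ratio |
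|---|---|
| Incremental and sound, on graded instances | 2, tight |
| Incremental and faithful, on all valid instances | 2, tight |
| As in the first two rows, but not incremental | $\Theta(D)$ |
| As in the third row, with a consistent heuristic | $O(\log D)$ |
| Incremental and sound, on all valid instances | at least $2^{\Omega(D)}$ |

Earlier work on path-dependent pruning with duplicate elimination concerns the safety of specific rules, such as move pruning (Holte 2013) and sleep sets (Alkhazraji and Wehrle 2016). Christen et al. (2025) prove solution optimality for history-dependent heuristics that remain admissible under every history. Dechter and Pearl (1985) allow path-dependent evaluation functions, but assume order preservation, which makes one path per state sufficient. Torralba (2021) extends their efficiency analysis to dominance pruning. We know of no efficiency guarantee for arbitrary $\chi$.

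Our lower bound uses Dechter and Pearl's device of hiding a goal behind an unexpanded state. The closest algorithmic precedent is NBS (Chen et al. 2017), which achieves a factor of two in bidirectional search by taking both endpoints of an edge in an implicit vertex cover problem. We apply that idea to a different covering problem, between states and paths, using the payment scheme of Bar-Yehuda and Even (1981).

## Preliminaries

An *instance* consists of a finite directed multigraph with positive edge costs, an initial state $s_0$, a set of goal states, and a heuristic $h$. Goal states have no outgoing edges, and $s_0$ is not a goal. A *path* starts at $s_0$ and may repeat states, and a *plan* is a path that ends in a goal. The prefixes of a path include the empty path and the path itself.

The heuristic maps paths to $[0,\infty]$. We write $\mathcal C(\pi)$ for the cost of $\pi$, and $f(\pi)=\mathcal C(\pi)+h(\pi)$. The heuristic is *consistent* if $f$ never decreases along a path. The optimal plan cost is $C^*$, with $C^*=\infty$ if there is no plan. A path is *cheap* if $\mathcal C(\pi)<C^*$. It is *dead* if $f(\pi)\ge C^*$, and *live* otherwise.

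**Definition 1 (Endorsed Plans)**
*A plan $\rho$ is* endorsed *if $f(\pi)\le\mathcal C(\rho)$ for all its prefixes $\pi$. An instance is* valid *if it is unsolvable or has an endorsed optimal plan. It is* tie-free *if it is unsolvable or has an endorsed optimal plan whose proper prefixes are all live.*

An optimal plan $\rho$ is endorsed exactly when $h$ is $\{\rho\}$-path admissible. A solvable instance is thus valid exactly when $h$ is $\chi$-path admissible for some $\chi$ containing an optimal plan. Tie-free instances correspond to the non-pathological instances of Dechter and Pearl.

An instance is *graded* if all paths to the same non-goal state have the same cost. This holds, for example, in unit-cost tasks whose states determine the number of steps taken.

An algorithm initially knows only $s_0$, and has two operations:

- *Expanding* a known non-goal state reveals its outgoing edges, their costs and targets, and which targets are goals. This has price $\alpha>0$.
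- *Evaluating* a path of known edges reveals its heuristic value. This has price $\beta>0$.

The algorithm's *effort* is the total price of its operations. Other computation is not charged. The algorithm returns a plan of known edges, or "no plan", which we regard as costing $\infty$. It is *incremental* if it evaluates a path only after all its proper prefixes, as ordinary best-first and depth-first searches do.

**Definition 2 (Sound and Faithful Algorithms)**
*An algorithm is* sound *if its answer costs $C^*$ on every valid instance. It is* faithful *if, on every instance, its answer costs no more than any endorsed plan.*

Every faithful algorithm is sound. Uniform-cost search is faithful, and so is $A^*$ without duplicate elimination whenever it terminates. Faithfulness is in the spirit of Dechter and Pearl's global compatibility with $A^*$. Algorithms may be randomized. We add "with error $\eta$" if, on each instance, the requirement may fail with probability at most $\eta<1$.

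## What Every Search Must Do

For a set of states $E$ and a set of paths $Q$, let $w(E,Q)=\alpha|E|+\beta|Q|$.

**Definition 3 (Certificates)**
*A pair $(E,Q)$* covers *a path if the path ends in $E$ or has a dead prefix in $Q$. The pair is a* certificate *if it covers every cheap path. It is* prefix-closed *if $Q$ contains all prefixes of its members.*

A run covers a path if its expanded states and evaluated paths do.

**Theorem 1**
*Let $\pi$ be a cheap path of a valid instance $I$. An algorithm that is faithful with error $\eta$ covers $\pi$ with probability at least $1-\eta$. If $\pi$ is a cheapest path to its last state, the same holds for an algorithm that is sound with error $\eta$.*

**Proof:** Let $t$ be the last state of $\pi$, which is not a goal because $\pi$ is cheap. Choose $C'$ with $\mathcal C(\pi)<C'<C^*$ and $C'\ge f(\sigma)$ for every live prefix $\sigma$ of $\pi$. Form $I'$ by adding an edge $e$ of cost $C'-\mathcal C(\pi)$ from $t$ to a new goal. Lower $f$ to $C'$ on the dead prefixes of $\pi$, and set $h=0$ on paths ending with $e$.

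In $I'$, the plan $\pi\cdot e$ is endorsed and costs $C'$. If $\pi$ is a cheapest path to $t$, this plan is also optimal, so $I'$ is valid. Under either hypothesis, an answer costing more than $C'$ is therefore wrong on $I'$.

A run on $I$ that does not cover $\pi$ receives the same responses on $I'$. Its answer costs at least $C^*>C'$, so such runs have probability at most $\eta$. ■

In particular, without error, faithful algorithms produce certificates on all valid instances, and sound algorithms do so on graded ones. On tie-free instances, nothing more is required.

**Theorem 2**
*For every certificate $(E,Q)$ of a tie-free instance $I$, some deterministic faithful algorithm has effort at most $w(E,Q)$ on $I$. If the certificate is prefix-closed, the algorithm is incremental.*

**Proof:** The algorithm expands known non-goal states of $E$ until none is left. It then evaluates the members of $Q$ whose edges are known, shortest first. If any response differs from that of $I$, it switches to uniform-cost search. Otherwise it returns the cheapest known plan, if any.

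If $I$ is solvable, it has an optimal plan with only live proper prefixes. All non-goal states of that plan lie in $E$. Hence, when the responses agree with $I$, the answer costs $C^*$.

Now take any instance giving these responses, and a plan in it costing less than $C^*$. This plan must reach an unexpanded non-goal state. Its prefix up to the first such state is a cheap path of $I$ ending outside $E$, so it has an evaluated prefix with $f\ge C^*$. The plan is therefore not endorsed, and the algorithm is faithful. ■

This algorithm has the certificate built into it. We now show how to do nearly as well without one.

## Tandem Search

TANDEM maintains the sets of expanded states and evaluated paths. An *exit path* is a path of known edges that ends in an unexpanded non-goal state. Its *key* is the maximum of its cost and the $f$-values of its evaluated prefixes. Every state and every path also has an account, initially zero. The algorithm repeats the following steps.

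1. Let $U$ be the cost of the cheapest known plan, or $\infty$ if there is none. If no exit path has a key below $U$, return that plan, or "no plan".
2. Select an exit path $\pi$ of minimum key, and let $t$ be its last state.
3. If all prefixes of $\pi$ are evaluated, raise the account of $t$ to $\alpha$. Otherwise, let $\sigma$ be the shortest unevaluated prefix, and raise the accounts of $t$ and $\sigma$ equally until the first reaches $\alpha$ or the second reaches $\beta$. Expand $t$ if its account is full, and evaluate $\sigma$ if its account is full.

When $\alpha=\beta$, step 3 simply expands $t$ and evaluates $\sigma$, if it exists.

Step 2 does not require enumerating paths. One backward shortest-path computation gives the distance from each known state to the nearest unexpanded non-goal state. It then suffices to inspect the evaluated paths and their one-edge extensions. An iteration thus takes time polynomial in the information gathered so far.

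Call an iteration *early* if the selected key is below $C^*$. Keys never decrease, and every new exit path extends an old one, so the early iterations come first. Their total effort is the *early effort*. It is the counterpart of the expansions with $f<C^*$ in the analysis of $A^*$.

**Theorem 3 (Near-Optimal Efficiency)**
*TANDEM terminates and is incremental and faithful. On every valid instance:*

*(a) Its early effort is at most $2w(E,Q)$ for every prefix-closed certificate $(E,Q)$.*

*(b) Its early effort is at most $2/(1-\eta)$ times the expected effort of any incremental algorithm that is faithful with error $\eta$. If the instance is graded, "faithful" may be replaced by "sound".*

*(c) If the instance is tie-free, all its effort is early.*

**Proof:** TANDEM is incremental by the choice of $\sigma$. Paths receive no more payment in total than states do, and each of the finitely many states receives at most $\alpha$. Every iteration fills an account, so the algorithm terminates.

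Let $\rho$ be an endorsed plan. At termination, either all its edges are known, or some prefix of it is an exit path, whose key is at most $\mathcal C(\rho)$. In both cases $U\le\mathcal C(\rho)$, which proves faithfulness.

For (a) and (b), let early iteration $i$ select $\pi_i$ and pay $\delta_i$ to its last state $t_i$. It pays at most $2\delta_i$ altogether, and operations are paid for before they are performed. The early effort is therefore at most $2\sum_i\delta_i$.

Suppose a prefix-closed pair $(E,Q)$ covers $\pi_i$. Then one of the following holds:

I. $t_i\in E$. The iteration pays $\delta_i$ to a member of $E$.

II. $\pi_i$ has a dead prefix $q\in Q$. TANDEM has not evaluated $q$, since the key of $\pi_i$ is below $C^*$. The shortest unevaluated prefix $\sigma$ therefore exists and is a prefix of $q$. Hence $\sigma\in Q$, and the iteration pays $\delta_i$ to a member of $Q$.

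No account exceeds its price, so

$$w(E,Q)\ \ge \sum_{i\,:\,(E,Q)\text{ covers }\pi_i}\delta_i .$$

Every $\pi_i$ is cheap, so a certificate covers them all, giving (a). For (b), apply the inequality to the states expanded and the paths evaluated by the competitor. By Theorem 1, its expected effort is at least $(1-\eta)\sum_i\delta_i$.

For (c), take an optimal plan whose proper prefixes are live. Until all its edges are known, it supplies an exit path with key below $C^*$. Afterwards $U=C^*$, so step 1 permits only early iterations. If there is no plan, then $U=C^*=\infty$ throughout. ■

The proof also gives a statement about sound incremental competitors on graphs that are not graded. The bound in (b) still applies to the payments of those early iterations that select a cheapest path to its last state. Any excess is spent on paths that are not cheapest.

Our remaining examples follow one convention. The graph is acyclic, and its only plan is a single edge out of $s_0$. This edge costs more than any other path, and its cost is fixed within each family of instances. Other edges cost 1 unless stated otherwise. The heuristic is $\infty$ on the paths declared dead and 0 elsewhere. All these instances are tie-free.

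To see why pruned states must be expanded, let $\alpha=\beta=1$ and join the states $s_0=v_0,v_1,\dots,v_n$ by two parallel edges per step. Declare the paths ending in $v_n$ dead. Add an edge from $s_0$ to a complete binary tree of depth $n$, and declare all paths into the tree dead.

The states $v_i$, together with the empty path and the edge into the tree, form a prefix-closed certificate. TANDEM thus performs at most $2(n+3)$ operations. Uniform-cost search expands the entire tree. By Theorem 1, a sound algorithm that refuses to expand $v_n$ must evaluate all $2^n$ paths to it. Even running such an algorithm in parallel with uniform-cost search takes exponential effort.

The factor two cannot be improved.

**Theorem 4**
*Let $\varepsilon>0$.*

*(a) For all prices, every deterministic sound algorithm has effort at least $(2-\varepsilon)w(E,Q)$ on some graded tie-free instance with a prefix-closed certificate $(E,Q)$.*

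*(b) For suitable prices, the same holds for the expected effort of every randomized sound algorithm.*

The proof is in Appendix A. By Theorem 2, an incremental faithful competitor has effort at most $w(E,Q)$ on these instances.

## Skipping Evaluations

A heuristic computed from scratch can be evaluated on a path without being evaluated on its prefixes. We now allow competitors to do so. From here on $\alpha=\beta=1$, and $D$ is the maximum number of edges in a cheap path, assumed finite.

**Theorem 5**
*On a valid instance, the early effort of TANDEM is at most $2(D+1)\,w(E,Q)$ for every certificate $(E,Q)$. For every $D\ge2$, every randomized sound algorithm has expected effort at least $\frac{D-1}{8}\,w(E,Q)$ on some graded tie-free instance of depth $D$ with a certificate $(E,Q)$.*

**Proof:** For the upper bound, discard the members of $Q$ that are not cheap, close the rest under prefixes, and apply Theorem 3.

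For the lower bound, let $n=D-1$. Join $s_0$ to $v_1$ by $n$ parallel edges, continue with a chain $v_1,\dots,v_n$, and attach $n^2$ leaves to $v_n$. Each parallel edge begins $n$ paths that end in the chain, which we call its candidates. Independently for each edge, declare one uniformly random candidate dead. The dead candidates, $s_0$ and the chain form a certificate of weight $2n+1$.

By Theorem 1, the algorithm expands all leaves or evaluates all dead candidates. In the first case, let it go on to evaluate every candidate. This at most doubles its effort, and it now always finds all dead candidates.

Fix an edge, the dead candidates of the other edges, and the random bits. The order in which the algorithm tries this edge's candidates is then fixed until it finds the dead one, which takes $(n+1)/2$ trials on average. The original algorithm therefore has average effort at least $n(n+1)/4\ge\frac n8(2n+1)$. ■

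This lower bound hides dead paths between live ones. Consistency rules that out, and makes binary search possible. The remaining difficulty is that $C^*$ is unknown, so the algorithm cannot tell which evaluated paths are dead. We instead search for the point where the heuristic bound meets the cost of branching off the selected path.

Write $\pi\wedge\pi'$ for the longest common prefix of two paths. *Bisecting* TANDEM maintains a prefix-closed set of *marked* paths, initially empty, and replaces step 3 with the following:

3′. Let $\sigma$ be the shortest unmarked prefix of $\pi$. Among the exit paths extending $\sigma$, including $\pi$, find a path $\pi'$ that minimizes
$$v=\max\{\mathcal C(\pi'),\,f(\pi\wedge\pi')\}.$$
Expand the last states of $\pi$ and $\pi'$, and mark $\pi\wedge\pi'$ and its prefixes.

Marked paths end in expanded states, so $\sigma$ exists. The proof below specifies how $\pi'$ is found.

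**Theorem 6**
*On a valid instance with a consistent heuristic, bisecting TANDEM returns an answer of cost $C^*$. For every certificate $(E,Q)$, its early effort is at most*
$$2\big(\lceil\log_2(D+1)\rceil+3\big)\,w(E,Q).$$
*If $C^*$ is given in advance, a variant achieves $6\,w(E,Q)$. On tie-free instances, all effort is early.*

**Proof:** Every iteration expands a new state, so the algorithm terminates. Optimality and the claim on tie-free instances follow as in Theorem 3, since steps 1 and 2 are unchanged.

*Finding $\pi'$.* For $|\sigma|\le j\le|\pi|$, let $f_j$ be the $f$-value of the $j$-edge prefix of $\pi$. Let $c_j$ be the least cost of an exit path $\pi'$ that extends $\sigma$ and has $|\pi\wedge\pi'|\le j$, or $\infty$ if there is none. Set $c_{|\sigma|-1}=\infty$. The $c_j$ are computed from the known graph without evaluations.

The sequence $f_j$ is nondecreasing, $c_j$ is nonincreasing, and $f_{|\pi|}\ge c_{|\pi|}$. Use binary search to find the least $k\ge|\sigma|$ with $f_k\ge c_k$, and evaluate the $k$-edge prefix. In an early iteration this takes at most $\lceil\log_2(D+1)\rceil+1$ evaluations. We have
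$$v=\min_j\max\{f_j,c_j\}=\min\{f_k,c_{k-1}\}.$$
If $v=\infty$, take $\pi'=\pi$. Otherwise take a path attaining $c_k$ if $v=f_k$, and one attaining $c_{k-1}$ if not.

An exit path extending $\sigma$ either has the evaluated $k$-edge prefix or costs at least $c_{k-1}$. Its key is therefore at least $v$. We use only the following consequence:

$(*)$ If $v\ge C^*$, no later early iteration selects a path extending $\sigma$.

*Marked prefixes are live.* Let an early iteration select $\pi$, and let $\mu$ be a marked prefix of $\pi$. Consider the iteration that first marked $\mu$. Its path $\sigma$ is a prefix of $\mu$, so by $(*)$ its value $v$ was below $C^*$. Consistency gives $f(\mu)\le v$, so $\mu$ is live.

*Counting early iterations.* At most $|E|$ of them expand a state of $E$. In each of the others, $\pi$ has a dead prefix $q\in Q$. Since the marked prefixes of $\pi$ are live, $q$ extends $\sigma$. There are two cases:

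I. $v\ge C^*$. By $(*)$, $q$ is never again a prefix of a path selected in an early iteration. This case occurs at most $|Q|$ times.

II. $v<C^*$. Then $\pi'$ is cheap and ends outside $E$, so it also has a dead prefix $q'\in Q$. The path $\pi\wedge\pi'$ and all its prefixes are live, so $q$ and $q'$ extend it by different edges. Thus $\pi\wedge\pi'$ is a branching node of the prefix tree of $Q$. It was unmarked and now becomes marked. That tree has at most $|Q|$ branching nodes, so this case occurs at most $|Q|$ times.

There are thus at most $|E|+2|Q|\le2w(E,Q)$ early iterations. Each expands at most two states, which gives the first bound.

If $C^*$ is given, let an early iteration instead take the least $k$ with $c_k<C^*$. It evaluates only the $k$-edge prefix, chooses $\pi'$ attaining $c_k$, and sets $v=\max\{c_k,f_k\}$. By minimality of $k$, we have $|\pi\wedge\pi'|=k$ and $c_{k-1}\ge C^*$, so $(*)$ still holds. The count is unchanged, and each early iteration performs at most three operations. ■

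## Soundness on Arbitrary Graphs

One restriction remains: either the instance is graded or the competitor is faithful. It cannot be removed, because a merely sound competitor can exploit a cheaper route hidden in a pruned region. Similar obstructions are known for inconsistent admissible heuristics (Mérő 1984; Helmert et al. 2019).

**Theorem 7**
*For every $n\ge1$, every randomized sound algorithm has expected effort at least $2^{n-2}$ on some tie-free instance with $D=2n+2$ and a consistent heuristic, on which a deterministic incremental sound algorithm has effort $n+4$.*

**Proof:** Let $T$ and $T'$ be complete binary trees of depth $n$. Join $s_0$ to the root of $T$ at cost 1, and to the root $u$ of $T'$ at cost $n+3$. Declare all paths that enter $T$ dead, and call this instance $I_0$. For a leaf $z$ of $T$, obtain $I_z$ by adding an edge from $z$ to $u$. Paths using this edge are dead as well.

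The competitor for $I_z$ expands $s_0$ and the branch of $T$ down to $z$. It evaluates the empty path and the edge into $T$. If these $n+4$ responses agree with $I_z$, it returns the one-edge plan. Otherwise it runs uniform-cost search.

This competitor is sound. In any instance giving these responses, a plan beginning with the edge into $T$ is not endorsed. A plan beginning with the edge to $u$ is not optimal, because $u$ is reachable at cost $n+2$. Only the one-edge plan can be both.

The instance $I_0$ is graded, so by Theorem 1 every sound algorithm expands all of $T'$ there. Its run on $I_z$ agrees with its run on $I_0$ until it expands $z$. The first $2^{n-1}$ operations on $I_0$ expand at most half the leaves of $T$. For a uniformly random $z$, the effort on $I_z$ is therefore at least $2^{n-1}$ with probability at least one half. ■

## Conclusion and Future Work

A heuristic that is admissible along an unknown optimal plan leaves the search two ways to dispose of a state: expand it, or refute the paths to it. TANDEM pursues both at once. Up to ties, this is within a factor of two of every incremental faithful algorithm, and on graded instances of every incremental sound one. We have shown that the factor is tight and that each restriction is needed.

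Our competitors must handle arbitrary $\chi$. An algorithm that knows $\chi$, such as the lexicographic $A^*$ of Karpas and Domshlak, may do much better on the heuristics it was designed for. We have also counted only expansions and evaluations, and have not tested TANDEM empirically. A practical implementation would need to maintain the distances used in step 2 incrementally. Finally, it remains open whether the logarithm in Theorem 6 can be removed when $C^*$ is unknown.

## Appendix A

**Proof of Theorem 4(a):** Join $s_0$ to $v_1$ by $m$ parallel edges, and continue with a chain $v_1,\dots,v_L$, where $L=\lceil2\beta m/\alpha\rceil$. Declare every path into the chain dead. This instance has a prefix-closed certificate of weight $\alpha+\beta(m+1)$.

By Theorem 1, the algorithm expands the whole chain or evaluates a path through each parallel edge. In the first case, its effort is at least $2\beta m$. Otherwise, let $e$ be the last parallel edge to appear in an evaluated path, and let $x<L$ be the number of chain states expanded when it first appears. If $\alpha x\ge\beta m$, the effort is again at least $2\beta m$.

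If $\alpha x<\beta m$, change the instance by ending the chain at $v_{x+1}$ and setting $h=0$ on the paths through $e$. The run is unchanged up to the request for that evaluation, so it still makes at least $m$ evaluations. By Theorem 1, it must also expand $s_0,v_1,\dots,v_{x+1}$. These states alone form a certificate, of weight $\alpha(x+2)<\beta m+2\alpha$.

In all cases, the ratio of effort to certificate weight is at least
$$\min\left\{\frac{2\beta m}{\alpha+\beta(m+1)},\ 1+\frac{\beta m}{\beta m+2\alpha}\right\},$$
which tends to 2 as $m$ grows. ■

**Proof of Theorem 4(b):** Let $\alpha=1$ and $\beta=M$ for a large integer $M$. Let $I_0$ be a chain of $2M^2$ states starting at $s_0$, with no path declared dead. For $1\le i\le M$, obtain $A_i$ by declaring only the $i$-edge chain path dead, and $B_i$ by cutting the chain after $iM$ states. These instances have prefix-closed certificates of weight at most $M(i+2)$ and $Mi$, respectively. The weights sum to at most $M^2(M+3)$.

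Fix the random bits and consider the run on $I_0$, which expands the entire chain by Theorem 1. Associate $A_i$ with the first evaluation of the $i$-edge chain path, and $B_i$ with the expansion of the $(iM)$-th state. Order these $2M$ events by time, placing those that never occur last.

By the $r$-th event, the effort is at least $rM$. For an event that never occurs, the complete run satisfies this bound, since its effort is at least $2M^2$. The run on each instance agrees with the run on $I_0$ up to its event, or throughout if the event never occurs. The efforts on the $2M$ instances therefore sum to at least
$$M(1+2+\dots+2M)=M^2(2M+1).$$
The same bound holds in expectation over the random bits. Some instance thus has a ratio of expected effort to certificate weight of at least $(2M+1)/(M+3)$, which tends to 2. ■
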